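# Learning-Augmented Online Portfolio Selection: Exact Tradeoffs beyond the Geometric Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online portfolio selection over $m$ assets with untrusted predictions of the next returns. Zhang, Zhao and Zomaya found the optimal policy when wealth must stay above the geometric mean of the asset prices, and left stronger log-sum-exp floors open. These floors are the power means of order $p\in(0,1)$. We determine their optimal consistency exactly, for every $p$ and every $m$. The optimal fraction of the offline wealth is given by an explicit integral for $p\le 1/2$ and by a minimum over $m-2$ variables for $p\ge 1/2$. At $p=1/2$ it equals $\frac1m(1-\frac1m)^{m-1}$, and the limit $p\to0$ recovers the geometric-mean bound. The proof uses a duality theorem that turns optimal consistency under any smooth concave floor into a shortest-path problem. When only a fraction of the floor is required, we obtain the whole frontier, exactly for $p\le1/2$ and within a factor $2^{1/(m-1)}$ otherwise.

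## 1 Introduction

In online portfolio selection (OPS), an investor divides wealth among $m$ assets before each period's returns are known. A forecast of those returns can raise wealth exponentially, but following a wrong forecast can destroy it. A learning-augmented policy therefore promises a wealth floor under all forecasts, and a fraction of the offline optimum under correct ones. The geometric mean, used as the floor in [1; 2], collapses as soon as one asset does. This leads to our question:

*Exactly how much predictive gain must be given up for a stronger floor?*

**Related work.** Universal portfolios compete with constant-rebalanced portfolios, with or without side information [3; 4]. Robustness and consistency come from the study of algorithms with predictions [5], where optimal tradeoffs are known for problems such as online conversion [6].

In OPS, Zhang, Zhao and Zomaya [1] combined the geometric-mean (GM) floor with a $1/m$ fraction of the offline optimum. Their later paper [2] is the closest work. Its Theorem 3.4 shows that a greedy policy $\mathrm{MOP}_{\rm GM}$ is GM-robust, dominates every GM-robust policy under perfect predictions, and then earns at least
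$$\frac1m\left[S_n^{\rm OPT}+(m-1)\left(\frac{(S_n^{\rm GM})^m}{S_n^{\rm OPT}}\right)^{\frac1{m-1}}\right].\tag{1}$$
That paper proposes log-sum-exp floors as future work. A different approach [7] protects a fixed share of capital and learns how far to trust the advice.

Several of our tools have precedents. Power means generate Fernholz's diversity-weighted portfolios [8], which maintain these floors without predictions; see [9] for discrete time. Our safe set is the reserve set that Angeris, Evans and Chitra [10] attach to a concave payoff. Guarding against a sudden fall in prices is the threat-based idea of one-way trading [11]. Our comparison of paths is in the spirit of Miele's method for line integrals [12].

**Contribution.** The greedy rule of [2] and its maximality proof carry over easily to concave floors. The difficulty is to find the wealth this rule guarantees, and we give three results.

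- Theorem 3.4 is an exact dual formula for the optimal consistency of every smooth concave floor, at every horizon.
- Theorem 3.5 solves the dual for all power means and all $m$. It gives the best possible coefficients in a family of bounds that has (1) as a limit.
- Theorem 4.1 gives the robustness-consistency frontier for scaled floors, exactly for $p\le1/2$.

For example, at $p=1/2$ the policy always earns at least GM and at least $1/m^2$ of the best stock. Under perfect predictions it earns more than $1/(em)$ of the offline optimum.

## 2 Preliminary

**Why power means?** For a vector $\mathbf P$ of cumulative prices and $p\in(0,1)$, put
$$M_p(\mathbf P):=\Big(\frac1m\sum_{j=1}^mP_j^p\Big)^{1/p},\qquad r:=\frac{1-p}{p}.$$
The logarithm of $M_p$ is a normalized log-sum-exp of the log-prices. The family increases from GM at $p=0$ to uniform buy-and-hold at $p=1$, and $M_p(\mathbf P)\ge m^{-1/p}\max_jP_j$.

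$\mathrm{MOP}_{\rm GM}$ keeps no fixed fraction of the best stock. Take $m=2$ and two periods with returns $(R,1/R)$, where $R>1$, and let the second prediction favor asset 2. The second portfolio is then proportional to $(1/R,R)$. Final wealth is $1$, while the best stock earns $R^2$.

Splitting the capital is a poor remedy. Placing a share $\beta$ in $\mathrm{MOP}_{\rm GM}$ and the rest in buy-and-hold certifies the floor $\beta\,\mathrm{GM}+(1-\beta)M_1$. This dominates $M_p$ at $(0,1,\dots,1)$ only if $\beta\le r/(m-1)$. For fixed $p$, the certified consistency is then $O(1/m^2)$, whereas the optimum is of order $1/m$.

**Portfolio basics.** Trading is frictionless and $m\ge2$. In period $i$, a deterministic policy sees the past and a prediction $\mathbf y(i)\in\mathbb R^m_{>0}$, and chooses $\mathbf b(i)\in\Delta^{m-1}$. The return $\mathbf x(i)\in\mathbb R^m_{>0}$ is then revealed. Prices start at $\mathbf P(0)=\mathbf 1$ and follow $\mathbf P(i)=\mathbf P(i-1)\odot\mathbf x(i)$. Wealth starts at $S_0=1$.

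We work with share holdings $h_j(i)=S_{i-1}b_j(i)/P_j(i-1)$, so that
$$S_{i-1}=\mathbf h(i)\cdot\mathbf P(i-1),\qquad S_i=\mathbf h(i)\cdot\mathbf P(i).$$
The offline optimum is $S_n^{\rm OPT}=\prod_i\max_jx_j(i)$, and $S_n^{\rm GM}=\prod_jP_j(n)^{1/m}$. As in [2], predictions are *perfect* if $\mathbf y(i)=\alpha_i\mathbf x(i)+\beta_i\mathbf 1$ with $\alpha_i>0$.

A *floor* is a continuous, concave, positively homogeneous function $F:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$ with $F(\mathbf 1)\le1$.

**Definition 2.1 (Robustness).** A policy is $F$-robust if $S_n\ge F(\mathbf P(n))$ for all returns and predictions.

**Definition 2.2 (Consistency).** For $\lambda\in[0,1]$, let $c_n(F,\lambda)$ be the supremum of the numbers $c$ for which some $F$-robust policy satisfies
$$S_n\ge c\,S_n^{\rm OPT}+\lambda F(\mathbf P(n))$$
on every return sequence under perfect predictions. Put $c(F,\lambda):=\inf_nc_n(F,\lambda)$ and $c(F):=c(F,0)$.

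Thus $c(F)$ is the optimal fraction of the offline wealth. Positive $\lambda$ captures refinements such as the second term in (1).

**Definition 2.3 (Maximal optimality [2]).** An $F$-robust policy is maximal-optimal if, under perfect predictions, it earns at least as much as every $F$-robust policy on every return sequence.

## 3 Optimal robustness-consistency tradeoff

We first identify the safe actions. Define
$$K:=\{\mathbf h\in\mathbb R^m:\ \mathbf h\cdot\mathbf Q\ge F(\mathbf Q)\text{ for all }\mathbf Q\ge0\}.$$
This set is closed, convex, upward closed, and contained in $\mathbb R^m_{\ge0}$.

**Lemma 3.1 (A.1).** *A policy is $F$-robust if and only if $\mathbf h(i)\in K$ at every history. For $F=M_p$,*
$$K=\Big\{\mathbf h>0:\ \sum_j(mh_j)^{-1/r}\le m\Big\}.$$

Following [2], we choose the safe action with the largest predicted wealth.

> **Algorithm 1** $\mathrm{MOP}_F$
>
> Set $S\leftarrow1$ and $\mathbf P\leftarrow\mathbf 1$. For $i=1,\dots,n$:
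> 1. Receive $\mathbf y(i)$.
> 2. Choose $\mathbf h\in\arg\max\{\mathbf h\cdot(\mathbf P\odot\mathbf y(i)):\ \mathbf h\in K,\ \mathbf h\cdot\mathbf P=S\}$.
> 3. Receive $\mathbf x(i)$. Set $\mathbf P\leftarrow\mathbf P\odot\mathbf x(i)$ and then $S\leftarrow\mathbf h\cdot\mathbf P$.

**Lemma 3.2 (A.2).** *$\mathrm{MOP}_F$ is $F$-robust and maximal-optimal. Hence it attains $c_n(F,\lambda)$ for all $n$ and $\lambda$ at once. For $F=M_p$, each decision reduces to one scalar equation.*

To find its guarantee, view the position as a base holding $\mathbf v$ plus a stake on the period's best asset $j$. The number of shares that the stake must buy to make the position safe is
$$d_j(\mathbf v):=\inf\{d\ge0:\ \mathbf v+d\,\mathbf e_j\in K\}.$$
For $\mathbf v\notin K$ this lies in $(0,\infty]$. Moving $s$ further shares of asset $j$ from the base into the stake multiplies the stake by $1+s/d_j(\mathbf v)$. The worst market exhausts the base while the stake is as small as possible. The next definition makes this picture precise.

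**Definition 3.3 (Staircase).** A staircase is a finite sequence $\mathbf v^i=\mathbf v^{i-1}-s_i\mathbf e_{j_i}$ with $s_i>0$. If it starts at $\mathbf v^0=\nabla F(\mathbf 1)$, its cost is
$$s_1\prod_{i\ge2}\Big(1+\frac{s_i}{d_{j_i}(\mathbf v^{i-1})}\Big),\qquad\text{where } s/\infty:=0 .$$

**Theorem 3.4 (Duality, A.3).** *Let $F$ be a floor that is differentiable at $\mathbf 1$, with $F(\mathbf 1)=1$. Then $c_n(F,\lambda)$ is the infimum of the costs of staircases that start at $\nabla F(\mathbf 1)$, have at most $n$ steps, and end outside $\lambda K+\mathbb R^m_{\ge0}$.*

We now solve this problem for $M_p$. For $t\in[0,1]$ define
$$\lambda(t):=\Big(\frac{m-1+t^{1/r}}m\Big)^r,\qquad \ell(t):=\frac{m(1-t^{1/r})}{m-1+t^{1/r}},\qquad \Gamma(t):=\frac{1-t}m\exp\Big(-\int_t^1\kappa_m\Big),$$
where
$$\kappa_\infty(\tau):=\frac{1-\tau^{1/r}}{1-\tau},\qquad \kappa_m(\tau):=\frac{m-1}{m-1+\tau^{1/r}}\,\kappa_\infty(\tau).$$
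Let $H:=\int_0^1\kappa_\infty$, the harmonic number of index $p/(1-p)$. For $0<E_1\le\dots\le E_k$, put
$$\Pi(E_1,\dots,E_k):=\frac{1-(1+E_1)^{-r}}m\prod_{i=2}^k\left(1+\frac{1-(1+E_i-E_{i-1})^{-r}}{(1-E_{i-1})^{-r}-1}\right).$$
A factor with $E_{i-1}\ge1$ is read as $1$.

**Theorem 3.5 (A.4).** *Let $m\ge2$, $p\in(0,1)$ and $t\in[0,1)$. Let $S_n$ be the wealth of Algorithm 1 with $F=M_p$.*

1. ***Robustness.*** *For all returns and predictions,*
$$S_n\ge M_p(\mathbf P(n))\ge\max\big\{S_n^{\rm GM},\ m^{-1/p}\max_jP_j(n)\big\}.$$

2. ***Consistency.*** *Under perfect predictions, $S_n\ge c(M_p,\lambda)S_n^{\rm OPT}+\lambda M_p(\mathbf P(n))$ for all $\lambda\in[0,1]$. We have $c(M_p,\lambda)=c(M_p)$ for $\lambda\le\lambda(0)$, and the optimal coefficients are as follows.*

   *If $p\le1/2$, then $c(M_p,\lambda(t))=\Gamma(t)$. In particular,*
$$c(M_p)=\frac1m\exp\Big(-\int_0^1\kappa_m\Big).$$

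   *If $p\ge1/2$, then $c(M_p,\lambda(t))=\inf\{\Pi(E_1,\dots,E_m):E_m=\ell(t)\}$, and $c_n=c$ for all $n\ge m$. Moreover,*
$$c(M_p)=\min\Big\{\Pi(E_1,\dots,E_{m-1}):\ \tfrac1{m-1}\le E_1\le\dots\le E_{m-1}=1\Big\}.$$

3. ***Size of the constant.*** *For every $p$,*
$$\frac{e^{-H}}m\le c(M_p)\le2^{\frac1{m-1}}\,\frac{e^{-H}}m .$$

*Remark 3.6.* The bound (1) is a limiting case. Every $M_p$-robust policy is GM-robust, so $\mathrm{MOP}_{\rm GM}$ inherits all the wealth inequalities in part 2. As $p\to0$, they become $S_n\ge\frac{1-t}mS_n^{\rm OPT}+t^{1/m}S_n^{\rm GM}$. Choosing $t=(S_n^{\rm GM}/S_n^{\rm OPT})^{m/(m-1)}$ gives (1).

Standard bounds on harmonic numbers give $e^{-\gamma}(1-p)\le e^{-H}\le1-p$, where $\gamma$ is Euler's constant. Hence $c(M_p)=\Theta((1-p)/m)$ uniformly in $p$ and $m$. They also give $H\le\pi^2/(6r)$. So consistency $(1-\varepsilon)/m$ is compatible with a floor of order $p=\Theta(\varepsilon)$, which keeps a horizon-independent fraction of the best stock.

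The change at $p=1/2$ comes from one function in the proof switching from convex to concave. For $p\le1/2$, the least cost is approached by cycling through the assets in ever shorter steps. For $p\ge1/2$, it is attained by visiting each asset once.

## 4 Portfolio with a relaxed floor

An investor may accept the floor $\rho M_p$ with $\rho<1$ in return for more consistency. Each $\rho\in(0,1)$ equals
$$\rho(t):=\frac{mt}{(1+(m-1)t)\,\lambda(t)}$$
for exactly one $t\in(0,1)$.

**Theorem 4.1 (A.5).** *For all $m\ge2$ and $p,t\in(0,1)$,*
$$\frac{\exp(-\int_0^t\kappa_\infty)}{1+(m-1)t}\ \le\ c\big(\rho(t)M_p\big)\ \le\ \frac{\exp(-\int_0^t\kappa_m)}{1+(m-1)t}.$$
*The two bounds differ by a factor of at most $2^{1/(m-1)}$. For $p\le1/2$, the upper bound is an equality.*

For example, the exact frontier at $p=1/2$ is the rational curve
$$\rho=\frac{m^2t}{(1+(m-1)t)(m-1+t)},\qquad c=\frac1{1+(m-1)t}\Big(\frac{m-1}{m-1+t}\Big)^{m-1}.$$

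## 5 Numerical results

The table evaluates the formulas of Theorem 3.5. It uses no market data.

| $p$ | Guaranteed fraction of best stock | $m\,c(M_p)$ at $m=2$ | $m\,c(M_p)$ as $m\to\infty$ |
|---|---|---|---|
| $0$ (GM) | $0$ | $1$ | $1$ |
| $1/3$ | $m^{-3}$ | $e/4\approx0.680$ | $4/e^2\approx0.541$ |
| $1/2$ | $m^{-2}$ | $1/2$ | $1/e\approx0.368$ |
| $2/3$ | $m^{-3/2}$ | $1-2^{-1/2}\approx0.293$ | $e^{-3/2}\approx0.223$ |

## 6 Conclusion

We have determined the optimal consistency of every log-sum-exp floor between the geometric mean and buy-and-hold, for any number of assets. The duality behind this result applies to all smooth concave floors. For scaled floors with $p>1/2$, a gap of at most $2^{1/(m-1)}$ remains. We have not treated transaction costs or guarantees that vary with the prediction error.

## A Technical Appendix

We use three standard facts, besides separation and Lagrange duality under Slater's condition [13].

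- **Support functions [13, §§13, 23].** For $\mathbf Q\ge0$, $F(\mathbf Q)=\inf_{\mathbf h\in K}\mathbf h\cdot\mathbf Q$. For $\mathbf Q>0$, the infimum is attained exactly at the supergradients of $F$ at $\mathbf Q$.
- **Minimax [14].** Infimum and supremum commute for a bi-affine function on a product of two convex subsets of Euclidean spaces, one of them compact.
- **Karamata's inequality [15].** If $\tilde{\mathbf a}$ majorizes $\mathbf a$ and $f$ is concave on an interval containing their entries, then $\sum_kf(\tilde a_k)\le\sum_kf(a_k)$.

### A.1 Proof of Lemma 3.1

If $\mathbf h(n)\in K$, then $S_n\ge F(\mathbf P(n))$. For the converse we use the padding argument of [2]. If $\mathbf h(i)\notin K$, continuity gives $\mathbf Q>0$ with $\mathbf h(i)\cdot\mathbf Q<F(\mathbf Q)$. Moving the prices to $\mathbf Q$ and keeping them there violates robustness.

For $F=M_p$, testing $\mathbf Q=\mathbf e_j$ shows that $\mathbf h>0$ on $K$. Hölder's inequality gives
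$$\sum_jQ_j^p\le(\mathbf h\cdot\mathbf Q)^p\Big(\sum_jh_j^{-1/r}\Big)^{1-p},$$
with equality at $Q_j=h_j^{-1/(1-p)}$. So $\mathbf h\in K$ exactly when $\sum_jh_j^{-1/r}\le m^{1+1/r}$. □

### A.2 Proof of Lemma 3.2

The feasible set in Algorithm 1 is compact. In period 1 it is nonempty because $F(\mathbf 1)\le1$, and later it contains the previous holding. Robustness follows from Lemma 3.1.

Maximality follows by the induction of [2]. Under perfect predictions, the algorithm maximizes $\mathbf h\cdot\mathbf P(i)$ over its feasible set. Suppose a robust policy $A$ has $S^A_{i-1}\le S_{i-1}$. Then $(S_{i-1}/S_{i-1}^A)\mathbf h^A(i)$ is feasible for the algorithm, so $S_i^A\le S_i$.

Let $F=M_p$. If $S=M_p(\mathbf P)$, the only feasible holding is $\nabla M_p(\mathbf P)$. If $\mathbf y$ is constant, the previous holding is optimal. Otherwise, for $\mu>\max_jy_j$ put
$$\mathbf Q_\mu=\mathbf P\odot(\mu\mathbf 1-\mathbf y),\qquad \mathbf h_\mu=\nabla M_p(\mathbf Q_\mu)\in K.$$
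The value $\mathbf h_\mu\cdot\mathbf P$ tends to $\infty$ as $\mu\downarrow\max_jy_j$, and to $M_p(\mathbf P)$ as $\mu\to\infty$. Hence $\mathbf h_\mu\cdot\mathbf P=S$ has a root. At this root, every feasible $\mathbf h$ satisfies $\mathbf h\cdot(\mathbf P\odot\mathbf y)\le\mu S-M_p(\mathbf Q_\mu)$, with equality for $\mathbf h_\mu$. □

### A.3 Proof of Theorem 3.4

Fix $\lambda\in[0,1]$. Start Algorithm 1 at prices $\mathbf P>0$ with wealth $w\ge F(\mathbf P)$ and perfect predictions. Define
$$V_N(w,\mathbf P):=\inf_{\mathbf x^N}\frac{S_N-\lambda F(\mathbf P(N))}{S_N^{\rm OPT}}.$$

A *word* is a sequence $\pi=(j_1,\theta_1)\cdots(j_N,\theta_N)$ of assets $j_i$ and numbers $\theta_i\in(0,1)$. Write $\theta(\pi)=\prod_i\theta_i$. Put $K_\emptyset:=\lambda K+\mathbb R^m_{\ge0}$. Recursively, let $K_{(j,\theta)\pi}$ consist of the vectors $\mathbf v$ for which some $\mathbf h\in K$ and $\mathbf v'\in K_\pi$ satisfy
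$$v_j\ge(1-\theta)h_j+\theta v'_j,\qquad v_k\ge\max\{h_k,v_k'\}\quad(k\ne j).\tag{2}$$
By induction, $K_\pi$ is convex and upward closed, and $K\subseteq K_\pi\subseteq\mathbb R^m_{\ge0}$. It is also closed, because the witnesses in (2) stay bounded when $\mathbf v$ does. For $\mathbf P\ge0$, put $B_\pi(\mathbf P):=\inf_{\mathbf v\in K_\pi}\mathbf v\cdot\mathbf P$.

**Step 1: a formula for $B_\pi$.** Let $\mathbf P'$ range over $\{0\le\mathbf P'\le\mathbf P,\ P'_j=\theta P_j\}$. By (2) and the minimax theorem,
$$B_{(j,\theta)\pi}(\mathbf P)=\inf_{\mathbf h,\mathbf v'}\max_{\mathbf P'}\big[\mathbf h\cdot(\mathbf P-\mathbf P')+\mathbf v'\cdot\mathbf P'\big]=\sup_{\mathbf P'}\big[F(\mathbf P-\mathbf P')+B_\pi(\mathbf P')\big].$$
Call $\mathbf P=\mathbf P(0)\ge\dots\ge\mathbf P(N)\ge0$ a *$\pi$-path* if $P_{j_i}(i)=\theta_iP_{j_i}(i-1)$ for all $i$. Since $B_\emptyset=\lambda F$, the value $B_\pi(\mathbf P)$ is the supremum over $\pi$-paths of
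$$\Lambda:=\sum_{i=1}^NF\big(\mathbf P(i-1)-\mathbf P(i)\big)+\lambda F(\mathbf P(N)).$$
For $\mathbf P>0$, the $\pi$-paths form a convex set that contains a strictly positive path. By continuity, strictly positive paths give the same supremum.

**Step 2: a formula for $V_N$.** We claim that
$$V_N(w,\mathbf P)=\inf_{|\pi|=N}\frac{w-B_\pi(\mathbf P)}{\theta(\pi)}.\tag{3}$$
On a positive $\pi$-path, a holding in $K$ loses at least $F(\mathbf P(i-1)-\mathbf P(i))$ in period $i$. Hence $0\le S_N-\lambda F(\mathbf P(N))\le w-\Lambda$. Also $S_N^{\rm OPT}\ge\theta(\pi)$. This proves "$\le$".

For "$\ge$", first assume $w>F(\mathbf P)$. After a move to prices $\mathbf P'$, the algorithm has wealth
$$G(w)=\max\{\mathbf h\cdot\mathbf P':\ \mathbf h\in K,\ \mathbf h\cdot\mathbf P\le w\}>F(\mathbf P').$$
Slater's condition holds, so for some $\mu\ge0$,
$$G(w)=\mu w-\inf_{\mathbf h\in K}\mathbf h\cdot(\mu\mathbf P-\mathbf P').$$
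Since $K$ is upward closed, finiteness forces $\mu\mathbf P\ge\mathbf P'$. Thus $G(w)/\mu=w-F(\mathbf P-\mathbf P'/\mu)$.

Dividing one return vector by a positive scalar does not change the ratio that defines $V_N$. Rescaling period by period, we may therefore assume that prices are nonincreasing and that the ratio equals $(w-\Lambda)/S_N^{\rm OPT}$.

Now replace $\mathbf P(i)$ by $(1-\varepsilon)^i\mathbf P(i)$. The new path is a $\pi$-path, where $\pi$ lists each period's best asset and its return. On it, $(w-\Lambda)/S_N^{\rm OPT}\ge(w-B_\pi(\mathbf P))/\theta(\pi)$. Letting $\varepsilon\to0$ proves "$\ge$".

Finally, $G$ is nondecreasing, and right-continuous by compactness. The same then holds for $S_N$ as a function of $w$, on each fixed return sequence. The case $w=F(\mathbf P)$ follows by taking limits from above.

**Step 3: words and staircases.** For $\mathbf v\notin K$,
$$\mathbf v\in K_{(j,\theta)\pi}\iff d_j(\mathbf v)<\infty\ \text{ and }\ \mathbf v-(\theta^{-1}-1)d_j(\mathbf v)\,\mathbf e_j\in K_\pi.\tag{4}$$
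Indeed, in (2) we may raise $h_k$ and $v'_k$ to $v_k$ for all $k\ne j$. The least admissible $h_j$ is then $v_j+d_j(\mathbf v)$, and (4) follows.

Define the *factor* of a staircase from $\mathbf v\notin K$ as $\prod_{i\ge1}(1+s_i/d_{j_i}(\mathbf v^{i-1}))$. Let $L_N(\mathbf v)$ be the infimum of the factors of staircases from $\mathbf v$ with at most $N$ steps that end outside $K_\emptyset$. The empty staircase is allowed. Then
$$L_N(\mathbf v)=\inf\{1/\theta(\pi):\ |\pi|=N,\ \mathbf v\notin K_\pi\}.\tag{5}$$

To prove "$\le$", take $\pi$ with $\mathbf v\notin K_\pi$ and follow the steps prescribed by (4). If every $d_{j_i}$ is finite, we end outside $K_\emptyset$ with factor $1/\theta(\pi)$. Otherwise, at the first infinite $d_{j_i}$, take a step long enough to leave the orthant and stop. That step does not increase the factor.

To prove "$\ge$", take a staircase and set $1/\theta_i=1+s_i/d_{j_i}(\mathbf v^{i-1})$ until the staircase ends or $d_{j_i}$ is infinite. Complete the word with numbers close to $1$, using the asset of the infinite step first if there is one. By (4) and upward closedness of $K_\emptyset$, we have $\mathbf v\notin K_\pi$.

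**Step 4: the first period.** Put $\mathbf g=\nabla F(\mathbf 1)$. Any $\mathbf h\in K$ with $\mathbf h\cdot\mathbf 1=1$ is a supergradient at $\mathbf 1$, so the first holding is $\mathbf g$. Lemma 3.2 and (3) give
$$c_n(F,\lambda)=\inf_{\mathbf P>0}\frac{V_{n-1}(\mathbf g\cdot\mathbf P,\mathbf P)}{\max_jP_j}=\inf_{|\pi|=n-1}\frac{s_\pi}{\theta(\pi)},\qquad s_\pi:=\inf_{\mathbf P>0}\frac{\mathbf g\cdot\mathbf P-B_\pi(\mathbf P)}{\max_jP_j}\ge0 .$$

A number $s>0$ exceeds $s_\pi$ exactly when $(\mathbf g-s\mathbf e_j)\cdot\mathbf P<B_\pi(\mathbf P)$ for some $j$ and some $\mathbf P>0$. By separation, this holds exactly when $\mathbf g-s\mathbf e_j\notin K_\pi$ for some $j$. Here the separating vector is nonnegative because $K_\pi$ is upward closed. It can be perturbed to a positive one because $B_\pi$ is nondecreasing.

Since $\mathbf g-s\mathbf e_j\notin K$, (5) now yields
$$c_n(F,\lambda)=\inf_{j,\ s>0}\ s\,L_{n-1}(\mathbf g-s\mathbf e_j).\qquad\square$$

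### A.4 Proof of Theorem 3.5

Part 1 and the wealth inequality in part 2 follow from Lemma 3.2 and the power-mean inequality. It remains to evaluate the infimum in Theorem 3.4, whose staircases start at $\mathbf u=\mathbf 1/m$.

**Step 1: an auxiliary function.** Put
$$\chi(z):=\frac r{(1-1/z)^{-r}-1}\quad(z>1),\qquad\chi(z):=0\quad(0<z\le1).$$
This function is continuous. Convexity of $x\mapsto(1-x)^{-r}$ shows that $\chi(z)/z$ is nondecreasing with limit $1$. Hence $\Psi(z):=\int_0^z\chi(\zeta)\,d\zeta/\zeta$ is convex.

For $z>1$, set $\sigma=\log\frac z{z-1}$. Differentiation gives
$$\chi'(z)=\left(\frac{r\sinh(\sigma/2)}{\sinh(r\sigma/2)}\right)^2.$$
Thus $\chi'(z)=1+O(z^{-2})$ as $z\to\infty$. Since $x\coth x$ is increasing, the right side is nonincreasing in $\sigma$ for $r\ge1$ and nondecreasing for $r\le1$. As $\sigma$ decreases in $z$, we conclude:

- For $p\le1/2$, $\chi$ is convex on $(0,\infty)$.
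- For $p\ge1/2$, $\chi$ is concave on $[1,\infty)$.

**Step 2: levels.** For $\mathbf v>0$, put $a_k=(mv_k)^{-1/r}$, and call $E=\sum_ka_k-m$ the *level* of $\mathbf v$. By Lemma 3.1, $K=\{E\le0\}$ and $\lambda(t)K=\{E\le\ell(t)\}$. For $E>0$,
$$d_j(\mathbf v)=\frac{(a_j-E)^{-r}-a_j^{-r}}m\quad\text{if }a_j>E,\qquad d_j(\mathbf v)=\infty\quad\text{otherwise}.\tag{6}$$

Traverse a staircase continuously. Its level increases strictly, and tends to infinity if a coordinate of $\mathbf v$ approaches zero. So we may parametrize the positive part of the staircase as $\mathbf a(E)$.

Let $X(E)$ be the cost up to level $E$. While coordinate $j$ moves, $d\log X=|dv_j|/d_j(\mathbf v)$. By (6),
$$\frac{X'(E)}{X(E)}=\frac{\chi(a_j/E)}{a_j},\qquad X(E)\sim\frac{rE}m\quad(E\to0).\tag{7}$$
The cost is continuous and nondecreasing, and any step can be prolonged slightly. So Theorem 3.4 gives
$$c(M_p,\lambda(t))=\inf X(\ell(t)),\tag{8}$$
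over staircases that reach level $\ell(t)$. Restricting to at most $n$ steps gives $c_n(M_p,\lambda(t))$.

A staircase that leaves the orthant passes the level $\ell(0)=m/(m-1)$. Conversely, at that level $\min_ka_k\le1+E/m=E$, so a step of no cost leaves the orthant. Hence $c(M_p)=c(M_p,\lambda(0))$. Monotonicity in $\lambda$ covers all $\lambda\le\lambda(0)$.

**Step 3: comparison with the diagonal.** Put $\bar a=1+E/m$, and define $D$ on $(0,\ell(0)]$ by $D(\ell(t))=\Gamma(t)$. The definition of $\Gamma$ gives
$$\frac{\Gamma'(t)}{\Gamma(t)}=-\frac{m\,t^{1/r}}{(1-t)(m-1+t^{1/r})}.\tag{9}$$
At $E=\ell(t)$ we have $\bar a=m/(m-1+t^{1/r})$ and $1-E/\bar a=t^{1/r}$, so $\chi(\bar a/E)=rt/(1-t)$. It follows that $D'/D=\chi(\bar a/E)/\bar a$, and $D(E)\sim rE/m$ as $E\to0$.

For $f\in\{\chi,\Psi\}$, define
$$J_f(E):=\sum_kf(a_k/E)-mf(\bar a/E).$$
We have $a_k/E\ge1/E$, $|a_k-\bar a|\le E$ and $\sum_k(a_k-\bar a)=0$. Step 1 therefore gives $J_\Psi(E)\to0$ and $J_\chi(E)=O(E^2)$ as $E\to0$, uniformly over staircases.

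For any piecewise linear positive function $a(E)$,
$$\frac{\chi(a/E)}a\,a'=\frac d{dE}\Psi(a/E)+\frac{\chi(a/E)}E .$$
Sum this over $a=a_k$, subtract $m$ copies with $a=\bar a$, and integrate. The result is
$$\log\frac{X(E)}{D(E)}=J_\Psi(E)+\int_0^EJ_\chi(\zeta)\,\frac{d\zeta}\zeta .\tag{10}$$

Consider the staircase that raises $a_1,\dots,a_m$ cyclically by $\varepsilon$. It has $|a_k-\bar a|\le\varepsilon$. By dominated convergence, the right side of (10) tends to $0$ with $\varepsilon$. Hence, for every $p$,
$$c(M_p,\lambda(t))\le\Gamma(t).\tag{11}$$

**Step 4: the case $p\le1/2$.** Both $\Psi$ and $\chi$ are convex, so $J_\Psi,J_\chi\ge0$ by Jensen's inequality. Then (10) gives $X\ge D$ for every staircase. By (8), equality holds in (11).

**Step 5: the case $p\ge1/2$.** Take any staircase that reaches $\ell(t)$. Each difference $a_k-E=m-\sum_{l\ne k}a_l$ is nonincreasing along it. Let $E^*>0$ be the largest level, at most $\ell(t)$, at which all these differences are nonnegative. Relabel the assets so that $a_1(E^*)\ge\dots\ge a_m(E^*)$.

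Form a new staircase $\tilde{\mathbf a}$ that raises the coordinates to these values one at a time, in this order. Fix $E\le E^*$. The $k$ largest entries of $\mathbf a(E)-\mathbf 1$ sum to at most
$$\min\Big\{E,\ \sum_{l\le k}\big(a_l(E^*)-1\big)\Big\},$$
and $\tilde{\mathbf a}(E)-\mathbf 1$ attains this bound. Thus $\tilde{\mathbf a}(E)$ majorizes $\mathbf a(E)$. All entries of both vectors are at least $E$, because this holds at their common endpoint $E^*$.

Karamata's inequality gives $\tilde J_\chi\le J_\chi$ on $(0,E^*]$. The terms $J_\Psi(E^*)$ agree, so (10) gives $\tilde X(E^*)\le X(E^*)$. If $E^*<\ell(t)$, then $a_m(E^*)=E^*$. In that case we continue raising coordinate $m$ to level $\ell(t)$, at no cost by (6).

It therefore suffices to consider staircases that move each coordinate at most once. If step $i$ ends at level $E_i$, then (6) shows that the cost is $\Pi(E_1,\dots,E_m)$. This proves the formula for $c(M_p,\lambda(t))$, and $m$ steps suffice.

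For $t=0$, we always have $a_m(E^*)=E^*$, since $\bar a=E$ at level $\ell(0)$. Hence $E_{m-1}=E^*-(a_m(E^*)-1)=1$. The first increment is the largest of the first $m-1$, so $E_1\ge1/(m-1)$. Conversely, whenever $E_{m-1}=1$, step $m$ has no cost and can leave the orthant. This proves the formula for $c(M_p)$, again with $m$ steps. The minimum exists by continuity and compactness.

**Step 6: part 3.** We prove a slightly more general estimate, for use in A.5. Let a staircase start at $\lambda(t)\mathbf u$, with $t\in(0,1]$, and leave the orthant. For $t<1$, let $X$ denote its running factor, which obeys the differential equation in (7).

All coordinates satisfy $a_j\ge a_*:=\lambda(t)^{-1/r}$. Since $\chi(z)/z$ is nondecreasing, $X'/X\ge\chi(a_*/E)/a_*$. Substitute $\tau=(1-E/a_*)^r$, which falls from $t$ to $0$ as $E$ rises from $\ell(t)$ to $a_*$. The inequality becomes $-d\log X/d\tau\ge\tau^{1/r}/(1-\tau)$, that is,
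$$\frac d{d\tau}\log\frac X{1-\tau}\le\kappa_\infty(\tau).\tag{12}$$
For $t=1$, (7) gives $X/(1-\tau)\to1/m$ as $\tau\to1$. Integrating (12) yields $c(M_p)\ge e^{-H}/m$.

The upper bound follows from (11) and
$$\int_0^1(\kappa_\infty-\kappa_m)\le\frac1{m-1}\int_0^1\frac{\tau^{1/r}-\tau^{2/r}}{1-\tau}\,d\tau\le\frac1{m-1}\int_0^1\frac{\tau^{1/r}-\tau^{2/r}}{\tau\log(1/\tau)}\,d\tau=\frac{\log2}{m-1}.\tag{13}$$
The last equality is Frullani's integral. □

### A.5 Proof of Theorem 4.1

We have $\rho(0+)=0$, $\rho(1)=1$, and
$$\frac{t\rho'(t)}{\rho(t)}=\frac1{1+(m-1)t}-\frac1{1+(m-1)t^{-1/r}}>0\qquad(0<t<1).$$
So the parametrization is bijective. Put
$$\delta=\delta(t):=\frac{\lambda(t)(1-t)}{mt},\qquad w=w(t):=\frac1{\rho(t)}=\lambda(t)+\delta(t).$$
Use the notation of A.3 with $F=M_p$ and $\lambda=0$, and let $V(w):=\inf_NV_N(w,\mathbf 1)$. Rescaling wealth gives $c(\rho(t)M_p)=V(w)/w$. Note that $\delta/w=(1-t)/(1+(m-1)t)$.

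**Lower bound.** Let $\mathbf v^*=\lambda(t)\mathbf u$. By (6), $d_j(\mathbf v^*)=\delta$ for every $j$. Hence the simplex $\{\mathbf h\ge\mathbf v^*:\mathbf h\cdot\mathbf 1=w\}$ lies in $K$.

Put $L:=\inf_NL_N(\mathbf v^*)$. Integrating (12) gives
$$L\ge\frac{\exp(-\int_0^t\kappa_\infty)}{1-t}>1 .$$
For $p\le1/2$, repeat the derivation of (10) from level $\ell(t)$, where $J_\Psi=0$. Jensen's inequality then gives the stronger bound
$$L\ge\frac{\Gamma(0)}{\Gamma(t)}=\frac{\exp(-\int_0^t\kappa_m)}{1-t}.$$
Both required lower bounds therefore follow from $V(w)\ge\delta L$, which we now prove.

Fix $1<L'<L$, and put $Z_\pi:=\delta L'\theta(\pi)$. By (3), it suffices to find, for each word $\pi$, some $\mathbf v\in K_\pi$ with $\mathbf v\cdot\mathbf 1=w-Z_\pi$.

Suppose first that $Z_\pi\ge\delta$. Then
$$\mathbf v^*-(Z_\pi-\delta)\mathbf e_j\in K_\pi\quad\text{for every }j.\tag{14}$$
If $Z_\pi=\delta$, this follows from (5). Otherwise, prepend $(j,\delta/Z_\pi)$ to $\pi$. The new word has product $1/L'$, so its set contains $\mathbf v^*$ by (5), and (4) gives (14).

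Suppose next that $Z_\pi<\delta$. We construct $\mathbf v$ by induction on the length of $\pi$, with the extra property $\mathbf v\ge\mathbf v^*$. Since $Z_\emptyset>\delta$, we may write $\pi=(j,\theta)\pi'$. Take $\mathbf v'\in K_{\pi'}$ from (14) with this $j$ if $Z_{\pi'}\ge\delta$, and from the induction hypothesis otherwise.

In both cases, $\mathbf h=\mathbf v'+Z_{\pi'}\mathbf e_j$ lies in the simplex above, hence in $K$. By (2),
$$\mathbf v:=(1-\theta)\mathbf h+\theta\mathbf v'=\mathbf h-Z_\pi\mathbf e_j\in K_\pi .$$
This vector has sum $w-Z_\pi$. It equals $\mathbf v^*+(\delta-Z_\pi)\mathbf e_j$ in the first case and dominates $\mathbf v'$ in the second, so $\mathbf v\ge\mathbf v^*$. Letting $L'\uparrow L$ gives $V(w)\ge\delta L$.

**Upper bound.** Put $q=t^{1+1/r}$. Let $\mathbf Q^j$ have entry $q$ in coordinate $j$ and $1$ elsewhere, so that $mM_p(\mathbf Q^j)=\lambda(t)(m-1+q/t)$.

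Starting from $\mathbf 1$, let prices fall by $\varepsilon\mathbf Q^1,\dots,\varepsilon\mathbf Q^m$ over $m$ periods. They end at $z\mathbf 1$, where $z=1-\varepsilon(m-1+q)$. Each safe holding loses at least $\varepsilon M_p(\mathbf Q^j)$ in period $j$. So the remaining wealth is at most
$$zw':=w-\varepsilon\lambda(t)(m-1+q/t).$$
Holding asset $j$ in period $j$ shows that the offline optimum is at least $1-mq\varepsilon-O(\varepsilon^2)$. By homogeneity and monotonicity in wealth,
$$V(w)\le\frac{z\,V(w')}{1-mq\varepsilon-O(\varepsilon^2)} .$$
Using $\lambda(t)/t=\lambda(t)+m\delta$, we obtain
$$w'-w=\varepsilon(m-1)(1-q)\,\delta+O(\varepsilon^2),\qquad \log\frac{V(w')}{V(w)}\ge\varepsilon(m-1)(1-q)-O(\varepsilon^2).$$
Thus $(\log V)'\ge1/\delta$ wherever the derivative exists. Since $\log V$ is nondecreasing, its increments are at least the integrals of its derivative.

By (9), $\lambda'/\delta=-\Gamma'/\Gamma$, so $dw/\delta=d\log(\delta/\Gamma)$. For $0<t'<t$, it follows that
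$$V(w(t))\le\frac{\delta(t)}{\Gamma(t)}\cdot\Gamma(t')\cdot\frac{V(w(t'))}{\delta(t')}.$$
Constant prices show that $V(w(t'))\le w(t')$, and $w(t')/\delta(t')\to1$ as $t'\to0$. Hence $V(w)\le\delta\,\Gamma(0)/\Gamma(t)$, which is the stated upper bound after division by $w$. The ratio of the two bounds is at most $2^{1/(m-1)}$ by (13). □
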